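# The Metric *m*-Peripatetic Salesman Problem: Rounding the 2-Index Relaxation Within 3/2 + o(1) as *m* Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

The *m-Peripatetic Salesman Problem* ($m$-PSP) asks for $m$ edge disjoint Hamiltonian cycles of least total cost in a complete graph. For metric costs, we give a randomized algorithm, running in expected polynomial time, whose expected cost is at most $3/2+O(m^{-1/60})$ times the value of the 2-index linear relaxation. As $m$ grows, the problem therefore attains the Christofides–Wolsey guarantee for a single tour, uniformly in the number of vertices. Conversely, for no value of $m$ can the approximation ratio or the integrality gap be smaller than for a single tour. For uniform random points in a square, the ratio of the expected optimum to the expected value of the relaxation tends to 1 as $m$ grows.

**Key Words:** Peripatetic Salesman Problem, Approximation Algorithms, Integrality Gap, Dependent Rounding.

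## 1 Introduction

Let $G=(V,E)$ be a complete graph on $n\ge 2m+1$ vertices with edge costs $c_e\ge 0$. In the $m$-PSP one seeks $m$ pairwise edge disjoint Hamiltonian cycles whose total cost $z^*$ is minimum. The case $m=1$ is the *Traveling Salesman Problem* (TSP). Throughout this article $m$ is part of the input and the costs are *metric*, that is, they satisfy the triangle inequality.

The problem is due to Krarup [17], and De Kort [8] gave an exact algorithm for $m=2$. Duchenne, Laporte and Semet [10, 11] solved much larger instances with a 2-index model, which ignores the assignment of edges to cycles. Its linear relaxation can be written as

$$z_{LP}=\min\Big\{\sum_{e\in E}c_ex_e:\ x(\delta(v))=2m\ \ (v\in V),\quad x(\delta(S))\ge 2m\ \ (\emptyset\ne S\subsetneq V),\quad 0\le x\le 1\Big\}.\tag{1}$$

Here $\delta(S)$ is the set of edges leaving $S$, and $E(S)$ will denote the set of edges inside $S$. An integer solution of (1) may fail to contain even one Hamiltonian cycle. Yet on most of the instances solved in [11], a single decomposition test sufficed. This raises the question of how far $z_{LP}$ can be from $z^*$.

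For $m=1$, the algorithm of Christofides [5] and Serdyukov [21] finds a tour of cost at most $\frac32z_{LP}$, as Wolsey [22] showed. Karlin, Klein and Oveis Gharan [16] lowered this constant by a minute amount. For $m=2$, Baburin, Gimadi and Korkishko [2] obtained the approximation ratio $9/4+\varepsilon$. The ratio 2 is due to Ageev and Pyatkin [1] and to Della Croce, Paschos and Wolfler Calvo [9]. Related work compares two disjoint tours with one optimal tour [7], treats the maximization version [14], and approximates regular highly connected subgraphs, which need not decompose into tours [6]. We know of no published constant guarantee for the metric minimization problem with arbitrary $m$.

We prove that a solution of expected cost at most

$$\big(\tfrac32+O(m^{-1/60})\big)\,z_{LP}$$

can be computed in expected polynomial time. Edge disjointness thus becomes free in the limit. The only loss that remains is the parity correction familiar from the TSP, and on random Euclidean instances this loss vanishes too. The hidden constants are large, so the result does not improve on [1, 9] for $m=2$.

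The proof borrows the rotations of Pósa [19], the detachment method of Hilton [15], pipage rounding [3] with the path cutting idea of Chekuri, Vondrák and Zenklusen [4], and random partitions followed by edge colouring as in Ferber, Fox and Jain [12]. Its main new tool is Lemma 1, which removes a conflict between tours at a purely local cost.

Section 2 shows how to remove repeated edges. Section 3 prepares a solution of (1) for rounding. The algorithm and its analysis are given in Section 4. Section 5 treats Euclidean instances and lower bounds, and Section 6 concludes.

## 2 Removing repeated edges

Put

$$t=\lfloor m^{1/60}\rfloor,\qquad \eta=1/t,\qquad N=\lceil(2+\eta)m\rceil .$$

Until Theorem 1 we assume $t\ge100$ and $n\ge N$. All constants in $O(\cdot)$ are absolute. Let $\rho(v)$ be the least radius for which the closed ball around $v$ contains at least $N$ vertices. Then $|\rho(u)-\rho(v)|\le c_{uv}$.

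We use three classical facts. See [18] for the first and [20] for the others.

- **(F1)** (Walecki) The complete graph on $k$ vertices contains $\lfloor (k-1)/2\rfloor$ edge disjoint Hamiltonian cycles.
- **(F2)** (Tutte, Nash-Williams) A nonnegative edge vector with value at least 2 on every cut dominates a point of the spanning tree polytope.
- **(F3)** (Edmonds, Johnson) If the costs are metric and $y\ge0$ has value at least 1 on every cut, then every even set of nodes has a perfect matching of cost at most $\sum_e c_ey_e$.

A *ghost* is an additional vertex placed at a vertex of $V$, from which it inherits its distances and its value of $\rho$. A *system* consists of cycles $T_1,\dots,T_m$, each passing through all of $V$, such that every ghost lies on exactly one cycle. Two vertices are *adjacent* if some cycle joins them. The system is *simple* if no pair is joined twice. A simple system without ghosts is an $m$-PSP solution.

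Deleting two vertices $h,h'\in V$ from a cycle leaves at most two paths, called $(h,h')$-*segments*. Each has one end attached to $h$ and one attached to $h'$. *Reversing* a segment exchanges these attachments. This yields another system and raises the cost by at most $2c_{hh'}$. Different $(h,h')$-segments can be reversed independently.

**Lemma 1.** *Let $g$ be a ghost of a simple system. One can find in polynomial time a simple system with the same ghosts except $g$, at an additional cost of $O(t^2)\rho(g)$.*

*Proof.* Let $C\subseteq V$ consist of $N$ vertices within distance $\rho(g)$ of $g$. Suppose $g$ lies on $T_k$. Deleting it leaves a path from $a$ to $b$. For $h\in C\setminus\{a\}$, let $h^-$ be the predecessor of $h$ on this path. Since $N-1>2m$, we can choose $h$ so that $h^-$ is not adjacent to $b$. Replace $h^-h$ by $ah$ and $h^-b$. This closes the path into a cycle whose cost exceeds that of $T_k$ by at most $2\rho(g)$. Only the pair $ah$ can now be joined twice. Assume that it is. All definitions below refer to this system.

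Let $X$ be the set of vertices adjacent to $h$, and let $X'$ be $X$ without the two neighbours of $h$ on $T_k$. For $u\in X$, let $C(u)$ be the set of vertices of $C\setminus\{u\}$ that are not adjacent to $u$. Then $|C(u)|\ge N-1-2m\ge m/(2t)$.

Fix $h'\in C\setminus\{h\}$. For $u\in X'\setminus\{h'\}$, the unique edge $hu$ leads into an $(h,h')$-segment of a cycle other than $T_k$. Let $f(u)$ be the end of this segment attached to $h'$. The map $f$ is injective, because $ah$ is the only repeated pair.

If $w\in X'$ and $h'\in C(w)$, then $w$ is not in the image of $f$. Hence the sequence $u_0=w$, $u_{i+1}=f(u_i)$ has no repetitions and reaches a first vertex $u_p\notin X'$. Call it a *chain* of length $p$. Reversing its $p$ segments has the net effect of replacing $hw$ and $h'u_p$ by $h'w$ and $hu_p$. The chain is *good* if $p\le100t^2$ and $u_p\notin X$.

For fixed $h'$ the chains are disjoint and have total length at most $2m$. At most $2+m/(50t^2)$ of them are therefore not good. Call $w\in X'$ *bad* if no $h'\in C(w)$ gives a good chain from $w$. As $N\le3m$, the number of bad vertices is at most

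$$\frac{3m\,\big(2+m/(50t^2)\big)}{m/(2t)}=12t+\frac{0.12\,m}{t}<\frac m{2t}-2 .$$

For $h_1\in C(a)$, consider the $(h,h_1)$-segment of $T_k$ that starts at $a$, and let $w$ be its other end. Distinct choices of $h_1$ give distinct $w$. We may thus choose $h_1$ so that $w$ is neither bad nor in $X\setminus X'$. Reversing this segment replaces $ha$ and $h_1w$ by $h_1a$ and $hw$.

If $w\notin X$, the system is now simple. Otherwise, also reverse the segments of a good chain from $w$. They lie outside $T_k$ and were not affected by the first reversal. The only pairs whose multiplicity has increased are then $h_1a$, $h'w$ and $hu_p$. These pairs were not adjacent, and they are distinct because $w\notin\{a,h_1\}$. The system is therefore simple. We have made at most $100t^2+1$ reversals, each costing at most $4\rho(g)$. □

Let $\mathcal P$ be a partition of $V$ into at least two *classes*, and put $\rho(A)=\max_{a\in A}\rho(a)$. For distinct classes, let $\bar c(A,A')$ be the average cost of an edge between them. These averages satisfy the triangle inequality. Given multigraphs $\Gamma_1,\dots,\Gamma_m$ with node set $\mathcal P$, let $\deg_j(A)$ be the degree of $A$ in $\Gamma_j$, and let $\mu(A,A')$ be the total number of edges between $A$ and $A'$. Define the *defects*

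$$\Delta_1=\sum_{A}\rho(A)\sum_j\big(\deg_j(A)-2|A|\big)^+,\qquad \Delta_2=\sum_A\rho(A)\Big(|A|(2m+1-|A|)-\sum_j\deg_j(A)\Big)^+,$$

$$\Delta_3=\sum_{\{A,A'\}}\min\{\rho(A),\rho(A')\}\,\big(\mu(A,A')-|A||A'|\big)^+ .$$

The balancing argument in the next proof is a form of Hilton's method [15].

**Lemma 2.** *Suppose that every class $A$ has diameter at most $\rho(A)$, and that every $\Gamma_j$ is connected, loopless and Eulerian. One can find in randomized polynomial time an $m$-PSP solution of expected cost at most*

$$\sum_j\bar c(\Gamma_j)+\sum_Ac(E(A))+O(t^2)(\Delta_1+\Delta_2+\Delta_3).$$

*Proof.* Take an Euler tour of each $\Gamma_j$. If it visits $A$ more than $|A|$ times, turn the surplus visits into ghosts. Replace the other visits by disjoint nonempty paths covering $A$. This gives a system. Regard each ghost as a class of its own, and let $\mu$ now count edges of the system.

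We first arrange that, whenever $h$ and $h'$ belong to the same class,

$$|\mu(h,u)-\mu(h',u)|\le1\quad(u\ne h,h'),\qquad |\mu(h,A')-\mu(h',A')|\le1\quad(A'\text{ a class}).\tag{2}$$

Suppose (2) fails for $h,h'$. Form a multigraph with one edge for each $(h,h')$-segment, joining its two ends. Choosing which segments to reverse amounts to orienting this multigraph, and $\mu(h,u)$ and $\mu(h',u)$ are then the outdegree and indegree of $u$. Pair the vertices of odd degree by dummy edges, so that at most one dummy edge leaves each class. An Eulerian orientation now gives (2) for $h,h'$.

This operation preserves the sums $\mu(h,u)+\mu(h',u)$ and $\mu(h,A')+\mu(h',A')$, and also $\mu(u,A')$ for $u\ne h,h'$. It therefore strictly decreases $\sum_{\{u,v\}}\mu(u,v)^2+\sum_{v,A'}\mu(v,A')^2$. After polynomially many operations, (2) holds everywhere. The numbers of edges within and between classes have not changed.

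Let $A,A'$ be classes, possibly equal. Suppose some pair $hu$ is repeated while some pair $h'u'$ is unused, where $h,h'\in A$ and $u,u'\in A'$. The first part of (2), applied within $A'$, gives $\mu(h,A')\ge|A'\setminus\{h\}|+1$ and $\mu(h',A')\le|A'\setminus\{h'\}|-1$. This contradicts the second part. So pairs between $A$ and $A'$ are repeated only if all of them are used.

Consequently, the surplus copies of edges between distinct classes are bounded by the terms of $\Delta_3$. A class $A$ contains $\sum_j(|A|-\deg_j(A)/2)^+$ edges. This exceeds $\binom{|A|}2$ by

$$\tfrac12\Big(|A|(2m+1-|A|)-\sum_j\deg_j(A)\Big)+\tfrac12\sum_j\big(\deg_j(A)-2|A|\big)^+ ,$$

so the surplus copies inside classes are bounded by the terms of $\Delta_1+\Delta_2$.

Permute each class of $\mathcal P$ uniformly at random, and place each ghost at a random vertex of the class it came from. All choices are independent. The edges arising from $\Gamma_j$ have expected cost $\bar c(\Gamma_j)$. The edges inside $A$ cost at most $c(E(A))$, plus $\rho(A)$ for each surplus copy. Subdivide every surplus copy by a ghost placed at the end with smaller $\rho$. The system is now simple, and the values of $\rho$ at its ghosts sum to $O(\Delta_1+\Delta_2+\Delta_3)$. Remove the ghosts by Lemma 1. □

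## 3 2-index relaxation

Fix an optimal solution $x$ of (1) and write $z=z_{LP}$.

### 3.1 Contracting isolated clusters

Lemma 1 is expensive in a group of about $2m$ vertices lying far from all others. Such a group must use almost all of its internal edges, so it can be contracted at little cost. For a partition $\mathcal P$, let $\bar c(x)$ be the cost under $\bar c$ of the part of $x$ joining distinct classes.

**Lemma 3.** *One can compute a partition $\mathcal P$ of $V$ into singletons, forming a set $U$, and* clusters*, such that:*

*(a) every cluster $A$ satisfies $3m/2\le|A|<N$ and has diameter at most $\rho(A)$;*

*(b) $m\sum_{u\in U}\rho(u)\le t^2z$ and $\sum_{A\text{ cluster}}\rho(A)\,x(\delta(A))=O(t^2z)$;*

*(c) $\bar c(x)+\sum_Ac(E(A))\le(1+O(\eta))z$.*

*Proof.* Let $\ell(v)=\frac1{2m}\sum_uc_{uv}x_{uv}$, so that $m\sum_v\ell(v)=z$. Call $v$ *tight* if $\rho(v)>t^2\ell(v)$. At a tight vertex, the edges longer than $\eta\rho(v)$ have total value at most $2\eta m$. Since $x\le 1$, the *small ball* of radius $\eta\rho(v)$ around $v$ contains at least $2(1-\eta)m$ vertices. The open ball of radius $\rho(v)$ contains fewer than $(2+\eta)m$.

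Let $v,v'$ be tight with $\rho(v')\le\rho(v)$ and $c_{vv'}\le0.9\rho(v)$. Both small balls lie in this open ball, so they intersect. Hence $c_{vv'}\le\eta(2\rho(v')+c_{vv'})$, which gives $c_{vv'}\le3\eta\rho(v')$.

While some tight vertex $v$ is uncovered, form the cluster of all vertices within distance $3\eta\rho(v)$ of the *seed* $v$. By the preceding paragraph, any two seeds satisfy $c_{vv'}>0.9\max\{\rho(v),\rho(v')\}$. The clusters are therefore disjoint and satisfy (a). No vertex of $U$ is tight, which gives the first part of (b).

Let $A$ have seed $v$, and consider an edge $aw$ with $a\in A$ and $w\notin A$. If $c_{vw}\ge\rho(v)/2$, then $c_{aw}\ge\rho(A)/3$. Otherwise $w\in U$ and $\rho(w)\ge\rho(A)/3$, and there are at most $3\eta m$ such vertices $w$. The second sum in (b) is thus at most $6z+6m\sum_{u\in U}\rho(u)$.

For $a\in A$, let $d(a)$ be the average distance from $a$ to the vertices of $A$. Then $d(a)\le6\eta\rho(A)$ and $\sum_ad(a)\le2c(E(A))/m$. Let $x(a)$ be the total value of the edges from $a$ to $V\setminus A$. The two cases above give

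$$\Phi_A:=\sum_{a\in A}d(a)x(a)\le6\eta\,c(E(A))+18\eta\sum_{e\in\delta(A)}c_ex_e .$$

Since $c_{ab}\le d(a)+d(b)$ for $a,b\in A$, we also have

$$\sum_{e\in E(A)}(1-x_e)c_e\le\sum_{a\in A}d(a)\big(|A|-1-2m+x(a)\big)\le2\eta\,c(E(A))+\Phi_A.\tag{3}$$

Summing (3) over the clusters shows that $\sum_Ac(E(A))=O(z)$, and then that the right-hand sides sum to $O(\eta z)$. Finally, replacing $c$ by $\bar c$ on the edges between classes raises the cost of $x$ by at most $\sum_A\Phi_A$. This proves (c). □

### 3.2 Dependent rounding

We need a random connected subgraph with nearly exact degrees and weakly correlated edges. The following variant of the method of [4] preserves connectivity exactly.

**Lemma 4.** *Let $y$ be a rational edge vector of a multigraph, with $0\le y\le2$ and value at least 2 on every cut. Let $E_1,E_2,\dots$ be disjoint edge sets and let $D\ge1$ be an integer. In expected polynomial time one can sample a vector $Y$ with entries in $\{0,1,2,3\}$ and connected spanning support, such that $\mathbb EY=y$ and*

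$$\sum_f|\mathrm{Cov}(Y_e,Y_f)|\le4Dy_e\quad\text{for every edge }e,\tag{4}$$

$$\mathbb E|Y(E_i)-2|\le|y(E_i)-2|+\sqrt{y(E_i)/D}\quad\text{for every }i.\tag{5}$$

*Proof.* By (F2), $y$ dominates a point $y'$ of the spanning tree polytope. Represent each edge $e$ by a tree element of value $y'_e$ and two free elements of value $(y_e-y'_e)/2$. Give each free element a dummy element of complementary value. We obtain a point of the base polytope of a matroid, namely the direct sum of the graphic matroid and of rank one matroids on these pairs. It suffices to round this point to a base with the stated properties, and then to add up the three elements of each edge. View the $E_i$ as sets of elements, and complete them to a partition by singletons.

We perform a random walk in the base polytope. A maximal chain of tight rank constraints divides the elements into *blocks*. The minimal face containing the current point is a product of base polytopes, one for each block. Within a block, a small amount can be moved from any element to any other. The fractional elements are exactly those in blocks of size at least two.

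Form a bipartite multigraph whose nodes are the blocks and the sets $E_i$, and whose edges are the fractional elements. No block has degree one. So there is a cycle, or a path whose two ends are sets $E_i$ of degree one. Give its edges alternating signs. Cut it at each interior node $E_i$ independently with probability $1/D$, and multiply the signs on each resulting piece by an independent uniform sign.

Each block on the path or cycle contains two of its elements, with opposite signs. Let $\varepsilon$ be the largest amount that can be moved between these two elements, in both directions, in every such block. Move by $\varepsilon$ according to the signs. With probability at least $1/2$ the minimal face shrinks. The step is computable by submodular minimization and preserves a common denominator. The walk is thus a martingale that reaches a base in expected polynomial time.

Let $\xi$ be the increment in one step. Given the past, $|\mathbb E\xi_e\xi_f|$ equals $\varepsilon^2$ times the probability that $e$ and $f$ lie in the same piece. The piece containing $e$ has at most $2+4(D-1)\le4D$ elements on average. Summing over the steps gives $\sum_f|\mathrm{Cov}(Y_e,Y_f)|\le4D\,\mathrm{Var}\,Y_e\le4Dy_e$ for each element $e$. This proves (4).

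As long as $E_i$ has at least two fractional elements, its sum changes only if we cut at it. Hence $\mathbb E\,\xi(E_i)^2\le D^{-1}\sum_{e\in E_i}\mathbb E\xi_e^2$ in each such step. Let $\zeta$ be the sum over $E_i$ at the first time when at most one of its elements is fractional. Then $\mathbb E(\zeta-y(E_i))^2\le y(E_i)/D$. The final sum is $\lfloor\zeta\rfloor$ or $\lceil\zeta\rceil$, with conditional mean $\zeta$. As the function $|\cdot-2|$ is linear between consecutive integers, $\mathbb E|Y(E_i)-2|=\mathbb E|\zeta-2|$. This proves (5). □

### 3.3 The auxiliary graph

Consider the edges $uv$ with $u,v\in U$ and $x_{uv}>0$. If $c_{uv}\ge t^3\min\{\rho(u),\rho(v)\}$, call an end with smaller $\rho$ the *pivot* of the edge. Next, while the edges without a pivot at some vertex $u$ have total value in $(0,mt^{-5})$, make $u$ their pivot. The edges left without a pivot are *local*.

Let $m\pi_u$ be the total value of the edges with pivot $u$, and $ms_u$ that of the local edges at $u$. Then $s_u=0$ or $t^{-5}\le s_u\le2$. Along a local edge, $\rho$ changes by a factor of at most $2t^3$. By Lemma 3(b),

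$$m\sum_{u\in U}\pi_u\rho(u)\le t^{-3}z+mt^{-5}\sum_{u\in U}\rho(u)\le2t^{-3}z.\tag{6}$$

A *region* is a connected component, with at least one edge, of the graph of local edges. The nodes of the auxiliary multigraph $H$ are the classes and the regions. Each nonlocal edge $e$ between distinct classes is an edge of $H$, with $y_e=x_e/m$. Each $u$ with $s_u>0$ is joined to its region by a *stub* of value $s_u$.

Every cut of $H$ has value at least 2. If the cut separates two classes, this follows from (1), since each local edge across the cut contributes its value to a stub across the cut. Otherwise one side consists of regions only. A region has at least $mt^{-5}$ vertices, so the value is at least $mt^{-10}\ge2$.

For $u\in U$, let $E_u$ consist of the edges of $H$ at $u$ other than those with pivot $u$. These sets are disjoint, and $y(E_u)=2-\pi_u$. We apply Lemma 4 to them with $D=t^{10}$. By (5), $\mathbb E|Y(\delta(u))-2|\le2\pi_u+\sqrt2\,t^{-5}$. Hence

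$$m\sum_{u\in U}\rho(u)\,\mathbb E|Y(\delta(u))-2|=O(t^{-3}z).\tag{7}$$

Each region will eventually be replaced by a cheap tree. Scan the vertices of the regions in nondecreasing order of $\rho$. If $u$ shares a local neighbour with an earlier *centre*, let $\gamma(u)$ be such a centre. Otherwise make $u$ a centre and put $\gamma(u)=u$. Then $\rho(\gamma(u))\le\rho(u)\le4t^6\rho(\gamma(u))$ and $c_{u\gamma(u)}\le2t^3\rho(u)$.

The pairs $\gamma(u)\gamma(v)$, for local edges $uv$, connect the centres of each region $R$. Choose among them a spanning tree $F_R$ of these centres, with an arbitrary root. Define the *price* of a pair $uv$ as $c_{uv}+t^2(\rho(u)+\rho(v))$. The price of $u\gamma(u)$ is $O(t^3)\rho(u)$.

The centres have disjoint local neighbourhoods, each of size at least $mt^{-5}$. Their values of $\rho$ therefore sum to at most $2t^8m^{-1}\sum_{u\in U}\rho(u)\le2t^{10}z/m^2$. The ends of an edge of $F_R$ are at most five local edges apart, so its price is $O(t^{17})$ times the value of $\rho$ at either end. Charge each edge to its end farther from the root. Since $m\ge t^{60}$, we obtain

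$$m\sum_R\Big(\mathrm{price}(F_R)+\max_{u\in R}\rho(u)\Big)=O(t^{-4}z).\tag{8}$$

## 4 Algorithm

Put $B=t^{32}$, $L=2t^7$ and $q=\lfloor m/(BL)\rfloor$.

**Step 1 (Skeletons).** Divide the indices $1,\dots,m$ into $B$ *batches* of size $\lfloor m/B\rfloor$ or $\lceil m/B\rceil$. Independently for each batch $b$, sample $Y$ on $H$. Add a perfect matching $J$ on its nodes of odd degree, of minimum cost under $\bar c$, where each region is located at its root. The connected Eulerian multigraph $Y+J$ is the *skeleton* of the batch. Let $\sigma_u^b\le3$ be its number of stubs at $u$.

**Step 2 (Distributing local edges).** For a local edge $e=uv$, put

$$p_{eb}=\frac{x_e\,\sigma^b_u\sigma^b_v}{B\,s_us_v},\qquad P_e=\sum_bp_{eb}.$$

Independently, each local edge $e$ chooses at most one batch, taking $b$ with probability $p_{eb}/\max\{1,P_e\}$. It then chooses a uniform stub of that skeleton at each of its ends. This defines a graph $Q_b$ whose vertices are the stubs of skeleton $b$.

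**Step 3 (Matchings).** Give every stub an independent uniform label in $\{1,\dots,L\}$. Delete the edges of $Q_b$ joining equal labels. For each pair of distinct labels, consider the bipartite graph between them. Delete surplus edges at the stubs of degree above $q$, and split the rest into $q$ matchings by König's theorem. Both operations follow a fixed rule that depends only on this bipartite graph.

Decompose the complete graph on the labels into $L-1$ perfect matchings. For each of these and each $i\le q$, unite the $i$-th matchings of its $L/2$ label pairs. Assign the resulting $q(L-1)$ matchings $M_j$ to distinct indices $j$ of the batch. The other indices receive $M_j=\emptyset$.

**Step 4 (Reconnection).** For each $j$, take a copy of its skeleton and replace each pair of stubs matched by $M_j$ by the corresponding local edge. All degrees remain even. A stub at $u$ has *weight* $\rho(u)$. Find a minimum weight set of removed stubs that restores connectivity, and add two copies of each.

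**Step 5 (Expansion).** Replace each region $R$ by a new copy of $F_R$. Attach each stub at $u$ to the copy of $\gamma(u)$, and attach any edge of $J$ at $R$ to the root. Duplicate some edges of $F_R$ to make all degrees even, which is possible because $R$ had even degree. Identify each copy of a centre with the centre itself, and delete loops. The result is a connected Eulerian multigraph $\Gamma_j$ on $\mathcal P$.

**Step 6 (Detachment).** Apply Lemma 2 to $\Gamma_1,\dots,\Gamma_m$.

### 4.1 Analysing the local edges

**Lemma 5.** *Each local edge occurs in at most one $M_j$. The expected cost of the edges that occur is at most $\sum_{e\text{ local}}c_ex_e+O(z/t)$. The expected weight of the stubs left unmatched, summed over all $j$, is $O(t^{-4}z)$.*

*Proof.* The first statement holds by construction. For $e=uv$ we have $\mathbb EP_e=x_e\big(1+\mathrm{Cov}(\sigma_u,\sigma_v)/(s_us_v)\big)$. The terms $p_{eb}$ are independent and at most $9t^{10}x_e/B$. By (4) and $x\le1$, summing over the local edges at $u$ gives

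$$\sum_v\mathbb E|P_{uv}-x_{uv}|\le4t^{15}+18mt^{10}/\sqrt B=O(mt^{-6}).\tag{9}$$

Given the skeletons, $e$ chooses a batch with probability $\min\{1,P_e\}$, which differs from $x_e$ by at most $|P_e-x_e|$. Since $c_{uv}\le t^3\rho(u)$, the cost bound follows from (9) and Lemma 3(b).

The expected number of stubs at $u$, summed over all $j$, is $ms_u$. By (9), the expected number of edges at $u$ that choose a batch is $ms_u\pm O(mt^{-6})$. Of these, $O(m/L)$ are lost on average through equal labels. It remains to count the surplus edges. Put

$$\nu=\sum_v\frac{x_{uv}\,\sigma_v^b}{B\,s_us_v},$$

again summing over the local edges at $u$. Then $\mathbb E\nu=m/B$, and (4) gives $\mathrm{Var}\,\nu\le4t^{20}m/B^2$.

Given the skeletons, the number of edges of $Q_b$ from a fixed stub at $u$ to a fixed label is a sum of independent indicators, with mean at most $\nu/L$. The expected surplus at this stub, over all labels, is therefore at most

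$$\sqrt{L\nu}+(\nu-Lq)^+\le\sqrt{L\nu}+|\nu-m/B|+L .$$

Over all stubs at $u$ in all batches, the expected surplus is at most $3(\sqrt{LBm}+2t^{10}\sqrt m+LB)=O(mt^{-9})$. Each deleted edge accounts for two unmatched stubs, of weight $O(t^3)\rho(u)$. The expected unmatched weight is thus $O(mt^{-6})\sum_{u\in U}\rho(u)=O(t^{-4}z)$. □

**Lemma 6.** *The expected weight of the stubs restored in Step 4, summed over all $j$, is $O(t^{-4}z)$.*

*Proof.* Fix an index $j$ that receives one of the $q(L-1)$ matchings, and condition on Steps 1 and 2. For $\lambda\ge0$, call a stub *heavy* if its weight exceeds $\lambda$, and call a region heavy if it has a heavy stub. Let $k_\lambda$ be the number of components after the replacement in Step 4, once all removed stubs that are not heavy have been put back. By Kruskal's algorithm, the restoring set has weight $\int_0^\infty(k_\lambda-1)\,d\lambda$.

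Fix an Euler tour of the skeleton. Deleting the heavy stubs breaks it into trails, possibly of length zero. Each stub has a vertex end and a region end. Call two heavy stubs *partners* if one of these trails runs between their vertex ends. Call two stubs *mates* if $M_j$ matches them. Mates belong to the same region.

Suppose $k_\lambda>1$, and consider a component containing no heavy region. As the skeleton is connected, this component contains the vertex end of a heavy stub. Every such stub has a heavy mate, since otherwise its region would lie in the component. It also has a partner, since otherwise its trail would end at a heavy region. The component therefore yields a cycle of heavy stubs alternating between mates and partners. So $k_\lambda-1$ is at most the number of heavy regions plus the number of such cycles.

The matching $M_j$ comes from $L/2$ disjoint label pairs. Reveal these pairs one at a time, by disclosing which stubs carry each of the two labels. This determines the mates of those stubs. When $h$ pairs remain, the unrevealed stubs are distributed among them independently and uniformly.

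At that moment, the partner relation and the known mates form disjoint paths and cycles on the heavy stubs. Every cycle completed by the next pair contains one of these paths whose two distinct ends are unrevealed and fall in that pair. For a given path this has probability $1/h^2$. If there are $n_\lambda$ heavy stubs, then $2hn_\lambda/L$ of them are unrevealed on average. The expected number of cycles is therefore at most

$$\sum_{h=1}^{L/2}\frac{hn_\lambda}{L}\cdot\frac1{h^2}\le\frac{1+\ln L}{L}\,n_\lambda=O(t^{-6})\,n_\lambda .$$

Integrating over $\lambda$ bounds the expected restored weight by $\sum_R\max_{u\in R}\rho(u)+O(t^{-6})\sum_{u\in U}\rho(u)$. Sum over $j$ and apply (8) and Lemma 3(b). □

### 4.2 Bounding the total cost

Let $\Gamma_j^0\subseteq\Gamma_j$ consist of the edges arising from $J$, from $M_j$, and from the edges of $Y$ other than stubs.

**Lemma 7.** *The defects $\Delta_1$ and $\Delta_3$ of the family $(\Gamma_j^0)$, and the defect $\Delta_2$ of the family $(\Gamma_j)$, have expectation $O(t^{-3}z)$.*

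*Proof.* We begin with the singletons. They contribute nothing to $\Delta_2$, because each has degree at least 2 in every $\Gamma_j$. The degree of $u\in U$ in $\Gamma^0_j$ exceeds 2 by at most $2|Y(\delta(u))-2|$, plus 1 if $u$ is a root. By (7) and (8), this contributes $O(t^{-3}z)$ to $\mathbb E\Delta_1$.

In $\Delta_3$, charge each edge of $Y$ that has a pivot to its pivot. Charge each edge of $J$ with a singleton end to that end, which is a root or has odd degree in $Y$. By (6)–(8), the expected charge is $O(t^{-3}z)$. The remaining edges between singletons come from the $M_j$ and are not repeated.

For the clusters, put $\kappa=t^{-5}$. We use the following inequality. If $X\ge0$ has mean $\alpha\le a$ and variance at most $\kappa^2\alpha a$, then

$$\mathbb E(X+\kappa a-a)^+\le4\kappa\alpha.\tag{10}$$

Indeed, if $\alpha\ge a/2$, the left side is at most $\kappa a+\kappa\sqrt{\alpha a}$. Otherwise $(X+\kappa a-a)^+\le(X-\alpha-a/4)^+\le(X-\alpha)^2/a$.

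For $\Delta_1$, take $X=Y(\delta(A))$, $\alpha=x(\delta(A))/m$ and $a=2|A|$. By (4), the variance is at most $4t^{10}\alpha\le\kappa^2\alpha a$. The matching $J$ adds at most $1\le\kappa a$ to the degree. By (10), the cluster $A$ contributes at most $4\kappa\rho(A)x(\delta(A))$ in expectation.

For a set $F\subseteq\delta(A)$, let $X_F$ be the sum of $Y(F)$ over all $m$ indices. Its mean is $x(F)$. The batches are independent and have size at most $2m/B$, so (4) gives

$$\mathrm{Var}\,X_F\le8t^{10}m\,x(F)/B\le\kappa^2m\,x(F).$$

For $\Delta_3$, let $F$ be the set of edges between $A$ and another class $A'$, and take $a=|A||A'|$. Then $a\ge m$ and $a\ge x(F)$. If $A'$ is also a cluster, the matchings $J$ add at most $m\le\kappa a$ edges. By (10), this pair contributes at most $4\kappa\rho(A)x(F)$ in expectation.

For $\Delta_2$, take $F=\delta(A)$. The constraints of (1) give $x(F)\ge|A|(2m+1-|A|)$ and $x(F)\ge2m$. Since $\sum_j\deg_j(A)\ge X_F$, the expected contribution of $A$ is at most $\rho(A)\sqrt{\mathrm{Var}\,X_F}\le\kappa\rho(A)x(F)$.

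By Lemma 3(b), all contributions of clusters sum to $O(\kappa t^2z)=O(t^{-3}z)$. □

Let $\rho_0(v)$ be the least radius for which the closed ball around $v$ contains at least $m$ vertices. A set is *$m$-dominating* if it meets this ball for every $v$. Let $\tau$ be the least cost of a closed walk through an $m$-dominating set.

**Theorem 1.** *There is a randomized algorithm for the metric $m$-PSP, with expected running time polynomial in the input size, that always returns a feasible solution. For all $m\ge1$ and $n\ge2m+1$, its expected cost is at most*

$$\big(1+O(m^{-1/60})\big)z_{LP}+\tfrac12\min\{z_{LP},\,m\tau\}.$$

*In particular, $z^*\le\big(\tfrac32+O(m^{-1/60})\big)z_{LP}$.*

*Proof.* Suppose first that $t<100$. Then $m$ is bounded, and a solution of cost $O(m)z$ suffices. Since $x/m$ is feasible for the subtour relaxation of the TSP, we can find a tour of cost at most $3z/(2m)$ [22]. If $n<4m$, the cycles given by (F1) cost $O(m^2)$ times as much as this tour.

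Otherwise, cut the tour into at least two arcs, each with between $2m$ and $4m$ vertices. By (F1), applied with one extra vertex, the vertices of each arc carry $m$ edge disjoint Hamiltonian paths with $2m$ distinct ends. Link the $j$-th paths of consecutive arcs. Each arc accounts for $O(m^2)$ edges, none longer than the part of the tour covering it and the next arc. The cost is again $O(m)z$.

Suppose next that $t\ge100$ and $n<N$. Inequality (3) applies with $A=V$ and $\Phi_A=0$, and gives $c(E)\le z/(1-2\eta)$. The cycles given by (F1) then suffice.

In the remaining case, run Steps 1–6. Each edge of $\Gamma_j$ outside $\Gamma_j^0$ joins two singletons, and adding it raises $\sum_j\bar c(\Gamma_j)+O(t^2)(\Delta_1+\Delta_3)$ by at most a constant times its price. These edges are copies of edges of the trees $F_R$, and edges $u\gamma(u)$ arising from unmatched or restored stubs. By (8) and Lemmas 5 and 6, their expected total price is $O(z/t)$.

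Since $\mathbb EY=y$, Lemma 5 also gives $\mathbb E\sum_j\bar c(\Gamma_j^0)\le\bar c(x)+O(z/t)+m\,\mathbb E\bar c(J)$. By Lemmas 2, 3 and 7, the output has expected cost at most

$$\big(1+O(1/t)\big)z+m\,\mathbb E\bar c(J).$$

After the classes are contracted, $x/(2m)$ has value at least 1 on every cut. Odd nodes with the same location can be matched at no cost. Hence (F3) gives $m\,\bar c(J)\le\bar c(x)/2\le(\frac12+O(1/t))z$.

For the other bound, take an $m$-dominating set $W$ attaining $\tau$, and move each odd node to a vertex of $W$. A singleton or root $u$ moves by at most $\rho_0(u)\le\rho(u)$. In a cluster $A$, choose $a$ with $d(a)\le2c(E(A))/m^2$. At least $2|A|/3\ge m$ vertices lie within distance $3d(a)$ of $a$. So some vertex of $W$ is at average distance at most $4d(a)$ from $A$.

By (7), (8) and Lemma 3(c), $m$ times the expected total movement is $O(z/t)$. The moved nodes can be matched along the closed walk at cost at most $\tau/2$. Hence $m\,\mathbb E\bar c(J)\le m\tau/2+O(z/t)$. □

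## 5 Euclidean instances and lower bounds

The next result concerns the continuous analogue of the random instances tested in [11].

**Theorem 2.** *Let $V$ consist of $n\ge2m+1$ independent uniform points of the unit square, with Euclidean costs, where $m\ge2$. Then, uniformly in $n$,*

$$\mathbb Ez^*\le\big(1+O(m^{-1/60})\big)\,\mathbb Ez_{LP}.$$

*Proof.* For any point set, select each vertex with probability $(\ln m)/m$, and add each vertex $v$ whose ball of radius $\rho_0(v)$ was missed. This standard argument gives an $m$-dominating set of size at most $n(1+\ln m)/m$. Any $k$ points of the unit square lie on a closed walk of length $O(\sqrt k)$ [13]. Hence $m\tau=O(\sqrt{mn\ln m})$.

Since $x\le1$, the edges at $v$ of length at least $\rho_0(v)$ have total value at least $m$. Thus $z_{LP}\ge\frac m2\sum_v\rho_0(v)$. By Markov's inequality, $\rho_0(v)\ge\frac1{10}\sqrt{m/n}$ with probability at least $9/10$. Therefore $\mathbb Ez_{LP}=\Omega(m\sqrt{mn})$, and Theorem 1 gives the result. □

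For general metrics, a loss at least as large as that of the TSP is unavoidable.

**Theorem 3.** *Fix $m\ge2$. An $\alpha$-approximation algorithm for the metric $m$-PSP yields one for the metric TSP. Moreover, the supremum of $z^*/z_{LP}$ over metric instances is at least the integrality gap of the subtour relaxation of the metric TSP, and hence at least $4/3$.*

*Proof.* Replace each city of a TSP instance by a group of $2m$ coincident vertices. By (F1), each group carries $m$ edge disjoint Hamiltonian paths with distinct ends. Linking them along an optimal tour gives a solution costing $m$ times the TSP optimum. Conversely, each cycle of any solution can be shortcut to a TSP tour. This determines $z^*$ and proves the first statement.

Let $y$ be optimal for the subtour relaxation. Put $x_e=1$ inside the groups, and $x_e=y_{ij}/(4m)$ between groups $i$ and $j$. Every vertex has degree $2m$, of which 1 leaves its group. Unions of groups satisfy the cut constraints. A cut that splits two groups, or splits one group into parts of size at least two, contains at least $2m$ edges inside groups.

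Up to complementation, every other cut is $\delta(S\cup\{a\})$, where $S$ is a union of groups not containing $a$. Its value is $2m$ if $S=\emptyset$, and at least $x(\delta(S))+2m-2\ge2m$ otherwise. So $x$ is feasible for (1), and its cost is $m$ times that of $y$. The lower bound $4/3$ for the subtour relaxation is classical [20]. □

## 6 Conclusions

For metric costs, the worst-case ratio between the $m$-PSP optimum and the 2-index linear bound lies between $4/3$ and $3/2+O(m^{-1/60})$, and the upper bound is achieved by a randomized algorithm. On uniform random instances in the square, the bound is asymptotically exact in expectation as $m$ grows. This gives theoretical support to the modelling choice of Duchenne, Laporte and Semet, although our constants are far too large to cover the values of $m$ in their experiments. We have not tried to optimize the exponent $1/60$. It remains open whether the ratio $3/2$ can be achieved for every fixed $m$, and whether the integrality gap converges to that of the TSP.
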